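# Sharp Limits on the Gain from Scheduling for the Age of Actuation in a Wireless Power Transfer System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikkhah, Ephremides and Pappas minimized the average Age of Actuation (AoA) of a wirelessly powered actuator over the access probabilities of a data transmitter and a power transmitter. We determine how far other policies can improve on optimized random access. As in their model, the channel is memoryless with fixed success probabilities, its state is not known in advance, and data cannot be stored. If the transmitters receive no feedback, the largest improvement factor over all such channels is exactly 3 for an infinite battery, and exactly 4 over all battery sizes. With feedback and an infinite battery, it is an explicit constant $\kappa\approx3.52$. In that case we also find the minimum average AoA and an optimal policy for every channel. Finally, for an infinite battery, we identify the interference levels at which the familiar factor-two guarantee of randomized scheduling holds.

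## I. Introduction

The Age of Information (AoI) measures the freshness of received data. The Age of Actuation (AoA), introduced in [1], measures the time since the receiver last acted. In [1], an action needs a data packet and an energy packet, and their transmitters interfere on one channel. The average AoA is minimized there, and in the journal version [2], over two independent access probabilities. Neither work compares the result with arbitrary policies.

Later studies of AoA treat energy as an external process. Data storage is considered in [3]. The closest work on dynamic policies is [4], which proves an age-threshold property and computes the optimum by value iteration. In that model, data and power do not compete for the channel. Threshold policies are also known for the AoI of wirelessly powered sensors [5].

For AoI, centralized randomized scheduling is within a factor of two of the optimum [6], and ALOHA is compared with scheduled access in [7]. Lower bounds that use the absence of feedback appear in [8], [9]. In these works, one reception resets an age. For AoA, two competing flows are needed and only one of them can be stored. This asymmetry determines the constants below.

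Our contributions are the following.

- Without feedback, no policy improves on optimized random access by more than a factor of **3** with an infinite battery, or **4** with any battery. Both factors are attained (Theorem 3).
- With feedback and an infinite battery, we find the minimum average AoA for every channel (Theorem 1). The supremum of the improvement factor is **$\kappa\approx3.52$** (Theorem 2).
- For an infinite battery, we give necessary and sufficient conditions on the interference for a factor-two guarantee, with and without feedback (Corollary 1).

The lower bounds allow the receiver to decline actions. The examples that make the three constants sharp use the receiver of [1], which acts whenever it can.

## II. System Model

Time is divided into slots $t=1,2,\dots$. In each slot the transmitters use one of four *modes*: idle, data only, power only, or joint. Let $\mathcal D$ and $\mathcal E$ denote the reception of a data packet and of an energy packet.

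The battery has size $m\in\{1,2,\dots,\infty\}$ and level $B(t)$, with $B(1)=0$. An actuation is possible in slot $t$ if $\mathcal D$ occurs and either $B(t)\ge1$ or $\mathcal E$ occurs. The level evolves as
$$B(t+1)=\min\{m,\;B(t)+\mathbf 1_{\mathcal E}-\mathbf 1_{\text{actuation}}\}.$$

The AoA satisfies $A(1)=1$. We have $A(t+1)=1$ after an actuation, and $A(t+1)=A(t)+1$ otherwise. The AoI $I(t)$ is reset in the same way by $\mathcal D$, so $I(t)\le A(t)$. The average AoA is
$$\bar A=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E A(t).$$

### A. Physical Layer Model

Given the mode, the outcome of a slot is independent of the past. The data mode delivers data with probability $P_{d1}>0$, and the power mode delivers energy with probability $P_{e2}>0$. The joint mode delivers data with probability $P_{d12}\le P_{d1}$ and energy with probability $P_{e12}$. We allow any dependence between these last two events. Put
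$$x=\frac1{P_{d1}},\qquad y=\frac1{P_{e2}},\qquad \varphi=\frac{P_{d12}}{P_{d1}},\qquad \psi=\frac{P_{e12}}{P_{e2}}.$$
The case $\varphi=\psi=0$ is the *collision channel*.

### B. Policies

We compare the infimum of $\bar A$ over three classes.

- **Random access, $R_m$.** The data and power transmitters are active independently in each slot, with probabilities $q_1$ and $q_2$. The receiver acts whenever it can. This is the class of [1].
- **No feedback, $N_m$.** An arbitrary mode sequence is chosen in advance, possibly at random. The receiver follows any causal rule.
- **Feedback, $F_m$.** The mode may depend on the entire past. The receiver follows any causal rule.

Shared randomness is allowed in the last two classes. Clearly $F_m\le N_m\le R_m$.

Fix a policy with $\bar A<\infty$. By a diagonal argument, there are horizons $T\to\infty$ along which the countably many time-averaged probabilities used below all converge. We call their limits *frequencies*. Let $f_1,f_2,f_{12}$ be the frequencies of the data, power and joint modes, and let $\lambda$ be that of actuation. Each actuation uses one packet of each kind, so
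$$x\lambda\le f_1+\varphi f_{12},\qquad y\lambda\le f_2+\psi f_{12}.\tag{1}$$

Let $Q_k$ be the frequency of $\{A(t)>k\}$. Then $Q_0=1$, and Fatou's lemma gives $\bar A\ge\sum_{k\ge0}Q_k$. By the evolution of the age,
$$Q_k-Q_{k+1}=\text{frequency of }\{A(t)>k,\ \text{actuation in slot }t\}.\tag{2}$$
Hence $Q_k\ge(1-k\lambda)^+$ and $\lambda>0$. The trapezoidal rule overestimates the integral of a convex function, which gives the standard bound (compare [6])
$$2\bar A-1\ge1/\lambda.\tag{3}$$

## III. Analytical Results

In this section we bound the AoI without feedback, study the battery, and evaluate random access.

### A. Age of Information (AoI)

The first lemma is a slotted form of the bound of Feng and Yang [8, Theorem 1], extended to unequal success probabilities.

**Lemma 1.** *Every policy without feedback satisfies*
$$(2\bar A-1)(f_1+\varphi f_{12})\ge2x-1.$$

*Proof.* Condition on the mode sequence. Let $d_t\le1/x$ be the probability of $\mathcal D$ in slot $t$, and put $i_t=\mathbb E I(t)$ and $w=i_{T+1}-1$. Summing the identity $i_{t+1}-1=(1-d_t)i_t$ over $t\le T$, and then summing its square, we obtain
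$$\sum d_ti_t+w=T,\qquad \sum d_t(2-d_t)i_t^2+w^2=\sum(2i_t-1).$$
The Cauchy–Schwarz inequality gives
$$\sum(2i_t-1)\ge\frac{T^2}{1+\sum d_t/(2-d_t)}\ge\frac{T^2}{1+\frac{x}{2x-1}\sum d_t}.$$
Average over the mode sequence by Jensen's inequality and divide by $T$. The claim follows because $\frac xT\sum\mathbb E d_t\to f_1+\varphi f_{12}$ and $A(t)\ge I(t)$. ∎

### B. The Evolution of the Battery

Without feedback, power may be sent to a full battery and data to an empty one. The next lemma quantifies this waste for a unit battery.

**Lemma 2.** *If $m=1$ and $\varphi+\psi\le1/2$, every policy without feedback satisfies*
$$\frac1\lambda\ge\Big(\sqrt{x-\tfrac12}+\sqrt{y-\tfrac12}\Big)^2.$$

*Proof.* Let $C$ count the actuations so far, and put $H=C+B$. In one slot these become
$$C'\le\min\{C+\mathbf 1_{\mathcal D},\,H+\mathbf 1_{\mathcal E}\},\qquad H'=\min\{H+\mathbf 1_{\mathcal E},\,C'+1\}.$$
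The first relation is an equality for the receiver that acts whenever it can. Both right sides are monotone, so by induction this receiver maximizes $C$ on every sample path. It suffices to consider this receiver.

Condition on the mode sequence. For a given slot, let $b=\Pr(B(t)=1)$ and
$$j=\Pr(\mathcal D,\mathcal E),\qquad n=\Pr(\mathcal D,\bar{\mathcal E}),\qquad p=\Pr(\bar{\mathcal D},\mathcal E).\tag{4}$$
The actuation probability is $j+nb$, and the next value of $b$ is $b'=b+p(1-b)-nb$. Define
$$\xi=\sqrt{x-\tfrac12},\quad \eta=\sqrt{y-\tfrac12},\quad S=\xi+\eta,\quad \Phi(b)=\tfrac12(Sb+\eta-\xi)^2.$$
Expanding the square,
$$\begin{aligned}
S^2(j+nb)+\Phi(b')-\Phi(b)={}&S^2j-S^2np\,b(1-b)\\
&+n\big[2\xi Sb-(1-\tfrac n2)S^2b^2\big]\\
&+p\big[2\eta S(1-b)-(1-\tfrac p2)S^2(1-b)^2\big].
\end{aligned}$$
The first bracket is at most $\xi^2/(1-n/2)$, which is at most $x$ because $n\le1/x$. Likewise, the second bracket is at most $y$. The right side is therefore at most $S^2j+xn+yp$.

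Outside the joint mode, this quantity is $0$ or $1$. In the joint mode, $S^2\le2(x+y)$ bounds it by
$$2x(j+n)+2y(j+p)=2(\varphi+\psi)\le1.$$
Since $\Phi$ is bounded on $[0,1]$, summing over the slots and averaging gives $S^2\lambda\le1$. ∎

Our constructions use the best-effort idea of [8], [10]: follow a schedule that balances energy on average, and skip an action if energy is lacking.

**Lemma 3.** *Suppose that the modes and channel outcomes form i.i.d. cycles, each ending with a data reception. The receiver acts only at the ends of cycles, and does so whenever energy permits. Let $X$ be the length of a cycle and $Y$ the number of energy packets received in it. If $\mathbb EX^2<\infty$ and $\mathbb EY\ge1$, then*
$$\bar A\le\frac{\mathbb E[X(X+1)]}{2\,\mathbb EX}+O(m^{-1/4}).$$
*The implied constant depends only on the law of a cycle, and the error term is absent for $m=\infty$.*

*Proof.* Call a cycle *missed* if it ends without an actuation. A missed cycle has $Y=0$ and leaves the battery empty. Let $\epsilon_i$ be the probability that cycle $i$ is missed.

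Consider a block of $k\le m$ consecutive cycles, numbered from $1$. After an overflow, no further cycle of the block is missed. Thus, if cycle $l$ is missed, all energy received so far in the block has been spent on actuations. The number of misses in the block is consequently at most
$$\max_{l\le k}\,(l-Y_1-\dots-Y_l)^+.$$
By $\mathbb EY\ge1$ and Doob's inequality, this has mean at most $2\sqrt{k\operatorname{Var}Y}$. The variance is finite because $Y\le X$. Hence $\limsup_T\frac1T\sum_{i\le T}\epsilon_i=O(k^{-1/2})$.

Without misses, the renewal reward theorem gives the first term of the claim. The first $T$ slots lie within the first $T$ cycles, so the total age that misses add in these slots is at most
$$\sum_{i\le T}\sum_{l>i}X_iX_l\,\mathbf 1\{i\text{ is missed},\ Y_{i+1}=\dots=Y_{l-1}=0\}.$$
By independence and Cauchy–Schwarz, its mean is at most
$$\frac{\mathbb EX\,\sqrt{\mathbb EX^2}}{\Pr(Y>0)}\sum_{i\le T}\sqrt{\epsilon_i}.$$
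By concavity of the square root, this adds $O(k^{-1/4})$ to $\bar A$. Take $k=m$, or let $k\to\infty$ if $m=\infty$. ∎

### C. Age of Actuation (AoA) under Random Access

Under random access, define $j,n,p$ by (4), now averaged over the mode. The reception probabilities $P_{\mathcal D}=j+n$ and $P_{\mathcal E}=j+p$ satisfy
$$xP_{\mathcal D}=q_1\big(1-(1-\varphi)q_2\big),\qquad yP_{\mathcal E}=q_2\big(1-(1-\psi)q_1\big).\tag{5}$$
We assume that both are positive, since otherwise $\bar A=\infty$. The battery is an aperiodic birth–death chain with upward probability $p$ and downward probability $n$. Let $\pi_k=\lim_t\Pr(B(t)=k)$.

In [1], [2], the average AoA is equated with the reciprocal of the actuation rate. This is exact for an infinite battery but can overestimate the AoA for a finite one. Our comparisons use the exact value (6). For independent $\mathcal D$ and $\mathcal E$ and finite $m$, that formula is [4, Theorem 3].

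**Lemma 4.** *Under random access,*
$$\bar A=\frac1{P_{\mathcal D}}+\frac{\pi_0n}{P_{\mathcal D}P_{\mathcal E}}.\tag{6}$$
*Consequently $R_\infty=\min_{q_1,q_2}1/\min\{P_{\mathcal D},P_{\mathcal E}\}$, and for finite $m$,*
$$R_\infty\le R_m\le\frac{m+2}{m+1}R_\infty.\tag{7}$$

*Proof.* We have $\mathbb EA(t)=\sum_{k=0}^{t-1}\Pr(\text{no actuation in slots }t-k,\dots,t-1)$. Condition each term on $B(t-k)$. Dominated convergence gives $\bar A=\pi_0\tau_0+(1-\pi_0)\tau_1$, where $\tau_0$ and $\tau_1$ are the mean times to an actuation from an empty and a non-empty battery. These are
$$\tau_1=\frac1{P_{\mathcal D}},\qquad \tau_0=\frac1{P_{\mathcal E}}+\frac{p}{P_{\mathcal E}}\cdot\frac1{P_{\mathcal D}},$$
which proves (6).

For $m=\infty$ we have $\pi_0n=(n-p)^+$, so (6) equals $1/\min\{P_{\mathcal D},P_{\mathcal E}\}$. For finite $m$, flow balance gives $\pi_0n-\pi_mp=n-p$, and hence
$$\pi_0n=(n-p)^++\min\{\pi_0n,\pi_mp\}.$$
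The last term vanishes if $np=0$. Otherwise $\pi_k\propto(p/n)^k$, so it is at most $\min\{n,p\}/(m+1)$. Substituting into (6) proves (7). ∎

We next put the optimum of [1] in a form suited to comparisons. The change at $\varphi+\psi=1$ is the one found by Naware, Mergen and Tong [11] for two-user ALOHA with multipacket reception.

**Lemma 5.** *(a) If $\varphi+\psi\ge1$, then $R_\infty\le2F_m-1$ for every $m$.*

*(b) If $\varphi+\psi<1$, then $R_\infty$ is the infimum, over $\theta\in[\varphi,1-\psi]\cap(0,1)$, of*
$$r(\theta)=\frac{(1-\psi)x}{\theta}+\frac{(1-\varphi)y}{1-\theta}.$$

*(c) Always $R_\infty\le(\sqrt x+\sqrt y)^2$, with equality on the collision channel.*

*Proof.* (a) Take the frequencies of any policy. Replace an amount $\varphi\varepsilon$ of the data mode and $(1-\varphi)\varepsilon$ of the power mode by an amount $\varepsilon$ of the joint mode. Neither right side of (1) decreases. Increase $\varepsilon$ until $f_1=0$ or $f_2=0$, and choose $(q_1,q_2)=(f_{12},1)$ or $(1,f_{12})$, respectively. Then $P_{\mathcal D},P_{\mathcal E}\ge\lambda$, so $R_\infty\le1/\lambda$. Now apply (3).

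(b) Put $s_1=(1-\psi)q_1$ and $s_2=(1-\varphi)q_2$. Then (5) becomes
$$(1-\psi)xP_{\mathcal D}=s_1(1-s_2),\qquad(1-\varphi)yP_{\mathcal E}=s_2(1-s_1).$$
In particular $s_1,s_2\in(0,1)$. Since $s_1\le1-\psi$ and $1-s_2\ge\varphi$, some admissible $\theta$ lies between $s_1$ and $1-s_2$. For this $\theta$,
$$r(\theta)\min\{P_{\mathcal D},P_{\mathcal E}\}\le\frac{s_1(1-s_2)}\theta+\frac{s_2(1-s_1)}{1-\theta}=1-\frac{(\theta-s_1)(1-s_2-\theta)}{\theta(1-\theta)}\le1.$$

Conversely, fix an admissible $\theta$ and write $r=r_1+r_2$ for the two terms of $r(\theta)$. If $r_2/r\le1-\theta$, take $(s_1,s_2)=(\theta,r_2/r)$. Otherwise $r_1/r<\theta$, and we take $(r_1/r,1-\theta)$. In either case $q_1,q_2\le1$ and $P_{\mathcal D}=P_{\mathcal E}=1/r$.

(c) Minimize $r$ at $\varphi=\psi=0$, and note that both probabilities in (5) are nondecreasing in $\varphi$ and $\psi$. ∎

## IV. Optimization

We now minimize the average AoA over the two larger classes and compare the results with random access.

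### A. Optimization of the Average AoA with Feedback

Put $P_e=\max\{P_{e2},P_{e12}\}$. Let $\mathcal U$ be the set of pairs $u,v\ge0$ with $u+v\le1$ and
$$0<uP_{d1}+vP_{d12}\le vP_{e12}+(1-u-v)P_e.\tag{8}$$
Here $u$ and $v$ represent the fractions of time spent seeking an actuation in the data and joint modes. The remaining time is spent charging. Define
$$\Lambda(z)=P_{d1}\min\{z,u\}+P_{d12}\min\{(z-u)^+,v\},$$
$$z_0=1,\qquad z_{k+1}=z_k-\Lambda(z_k),\qquad J(u,v)=\sum_{k\ge0}z_k.$$

**Theorem 1.** *For every channel, $F_\infty=\min_{\mathcal U}J$. Moreover, $F_m\ge F_\infty$ and $F_m\to F_\infty$ as $m\to\infty$. If $\varphi+\psi\le1$, then with $K=\lfloor y\rfloor$,*
$$F_\infty=x+\frac{(K+1)(2y-K)}{2(x+y)}.\tag{9}$$

*Proof.* The function $J$ is lower semicontinuous and is infinite where $\Lambda\equiv0$. Its minimum over $\mathcal U$ therefore exists.

*Lower bound.* Take any policy and any $m$. Write the frequencies of actuation in the data and joint modes as $uP_{d1}$ and $vP_{d12}$, with $v=0$ if $P_{d12}=0$. Then $u\le f_1$ and $v\le f_{12}$. By (1),
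$$\lambda\le vP_{e12}+(f_2+f_{12}-v)P_e\le vP_{e12}+(1-u-v)P_e,$$
so $(u,v)\in\mathcal U$.

The age and the mode are determined before the outcome of a slot. Hence the frequency in (2) equals $u'P_{d1}+v'P_{d12}$ for some $u'\in[0,u]$ and $v'\in[0,v]$ with $u'+v'\le Q_k$. Since $P_{d1}\ge P_{d12}$, it is at most $\Lambda(Q_k)$. The map $z\mapsto z-\Lambda(z)$ is nondecreasing, so induction gives $Q_k\ge z_k$. Thus $\bar A\ge J(u,v)$.

*Construction.* Fix $(u,v)\in\mathcal U$. In the $k$-th slot of a cycle, draw $Z$ uniformly from $(z_k,z_{k-1}]$.

- If $Z>u+v$, use a mode with energy probability $P_e$ and ignore any data.
- If $u<Z\le u+v$, use the joint mode.
- If $Z\le u$, use the data mode.

The cycle ends at the first data reception that is not ignored. Thus a cycle first charges, then sends both signals, and finally silences the power transmitter.

Let $\nu_k=z_{k-1}-z_k=\Lambda(z_{k-1})$. A cycle that reaches slot $k$ ends there with probability
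$$\frac{\Lambda(z_{k-1})-\Lambda(z_k)}{\nu_k}=1-\frac{\nu_{k+1}}{\nu_k}.$$
Hence $\Pr(X\ge k)=\nu_k/\nu_1$. Concavity gives $\Lambda(z)\ge\nu_1z$ on $[0,1]$, so $z_k$ tends to zero at least geometrically and $\mathbb EX^2<\infty$.

The intervals $(z_k,z_{k-1}]$ partition $(0,1]$. The mean numbers of slots of the three kinds in a cycle are therefore $(1-u-v)/\nu_1$, $v/\nu_1$ and $u/\nu_1$. Since $\nu_1=uP_{d1}+vP_{d12}$, condition (8) says that $\mathbb EY\ge1$. Finally,
$$\frac{\mathbb E[X(X+1)]}{2\,\mathbb EX}=\sum_{k\ge1}k\nu_k=J(u,v).$$
Lemma 3 now proves the claims for a general channel.

*Closed form.* If $\varphi+\psi\le1$, then $P_e=1/y$. We have $x\Lambda(1)=u+\varphi v$, while (8) gives $y\Lambda(1)\le1-u-v+\psi v$. Adding these shows that $\Lambda(1)\le1/(x+y)$. Hence
$$\Lambda(z)\le\min\Big\{\frac zx,\frac1{x+y}\Big\}.$$
Equality holds for all $z$ at $(u,v)=(x/(x+y),0)\in\mathcal U$, so this pair is optimal. For it, $z_k=1-k/(x+y)$ for $k\le K+1$, and each later term is $1-1/x$ times the preceding one. Summing gives (9). ∎

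**Theorem 2.** *The supremum of $R_\infty/F_\infty$ over all channels is*
$$\kappa=\max_{0\le s\le1}\frac{2+4\sqrt{s(1-s)}}{1+s^2}\approx3.52.$$

*Proof.* If $\varphi+\psi\ge1$, the ratio is below $2$ by Lemma 5(a). Otherwise put $s=x/(x+y)$. We have
$$(K+1)(2y-K)=y^2+y+(y-K)(K+1-y)\in[y^2,\,y^2+2y].$$
Since $x+\frac{y^2}{2(x+y)}=\frac12(x+y)(1+s^2)$, formula (9) gives
$$0\le F_\infty-\tfrac12(x+y)(1+s^2)\le1.$$
By Lemma 5(c),
$$R_\infty\le(x+y)\big(1+2\sqrt{s(1-s)}\big),$$
with equality on the collision channel. The ratio is thus at most $\kappa$. It tends to $\kappa$ on collision channels as $x+y\to\infty$ with $s$ fixed at the maximizer, $s\approx0.279$. ∎

### B. Optimization of the Average AoA without Feedback

**Theorem 3.** *Let $m\in\{1,2,\dots,\infty\}$.*

*(a) If $\varphi+\psi\le1$, then*
$$N_m\ge\frac1{P_{d1}}+\frac1{2P_{e2}}=x+\frac y2.$$
*Equality holds if $m=\infty$, $x=1$ and $y$ is an integer.*

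*(b) For every channel, $R_\infty\le\max\{2,\,3-2\varphi-\psi\}\,N_m$. In particular $R_\infty\le3N_\infty$, with equality on the collision channel with $P_{d1}=1$ and $P_{e2}=1/4$.*

*(c) For every channel, $R_m\le4N_m$. Equality holds for $m=1$ on the collision channel with $P_{d1}=P_{e2}=1$.*

*Proof.* (a) By (1) and (3), $(2\bar A-1)(f_2+\psi f_{12})\ge y$. Add this to Lemma 1 and use $f_1+f_2+(\varphi+\psi)f_{12}\le1$. The result is $2\bar A-1\ge2x-1+y$.

For equality, repeat $y$ power slots followed by one data slot. Then $X=y+1$ and $\mathbb EY=1$, so Lemma 3 gives $\bar A\le1+y/2$.

(b) By Lemma 5(a), we may assume $\varphi+\psi<1$. Put $c=3-2\varphi-\psi$.

If $c\ge2$, take $\theta=(1-\psi)/c$. It is admissible because $1-\theta=2(1-\varphi)/c\le1-\varphi$, and it gives $r(\theta)=c(x+y/2)$. If $c<2$, then $2\varphi>1-\psi>0$, and $\theta=\varphi$ gives $r(\theta)<2(x+y/2)$. In both cases the bound follows from Lemma 5(b) and part (a).

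In the stated example, $R_\infty=(1+2)^2=9$ and $N_\infty=3$.

(c) For $m\ge2$, part (b) and (7) give $R_m\le\frac43\cdot3N_m$. For $m=1$ and $\varphi+\psi>1/2$, they give $R_1\le\frac32\cdot\frac52N_1<4N_1$.

In the remaining case Lemma 2 applies. Combining it with (3), and using $x,y\ge1$, every policy without feedback satisfies
$$\begin{aligned}
2\bar A&\ge x+y+2\sqrt{(x-\tfrac12)(y-\tfrac12)}\;\ge\;x+y+\sqrt{xy}\\
&\ge\tfrac34(\sqrt x+\sqrt y)^2\;\ge\;\tfrac34R_\infty\;\ge\;\tfrac12R_1.
\end{aligned}$$

In the stated example, alternating power and data gives $\bar A=3/2$, which is optimal by (a). Under random access, $j=0$, $\pi_0=n/(n+p)$ and $np=q_1(1-q_1)q_2(1-q_2)\le1/16$. By (6),
$$\bar A=\frac1n+\frac1p-\frac1{n+p}\ge\frac34\Big(\frac1n+\frac1p\Big)\ge\frac{3}{2\sqrt{np}}\ge6,$$
with equality at $q_1=q_2=1/2$. Hence $R_1=6=4N_1$. ∎

**Corollary 1.** *Fix $\varphi$ and $\psi$. The bound $R_\infty\le2N_\infty$ holds for all channels with these ratios if and only if $2\varphi+\psi\ge1$. The bound $R_\infty\le2F_\infty$ holds for all of them if and only if $\varphi+\psi\ge1$.*

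*Proof.* Sufficiency follows from Theorem 3(b) and Lemma 5(a). For necessity, let $\varphi+\psi<1$, fix $x$, and let $y\to\infty$ through the integers. From
$$r(\theta)-y=\frac{(1-\psi)x}\theta+\frac{(\theta-\varphi)y}{1-\theta}$$
we obtain $R_\infty-y\to(1-\psi)x/\varphi$, read as $\infty$ if $\varphi=0$.

For $x=1$, Theorem 3(a) gives $2N_\infty-y=2$. This is below the limit when $2\varphi+\psi<1$. By (9), $2F_\infty-y\to x+1$. This is below the limit for large $x$, since $1-\psi>\varphi$. ∎

*Remark 1:* By (7), for finite $m$ the largest gains without and with feedback are at most $3\frac{m+2}{m+1}$ and $\kappa\frac{m+2}{m+1}$. Applying Lemma 3 to our examples shows that these largest gains tend to $3$ and $\kappa$ as $m\to\infty$.

*Remark 2:* The constants $3$, $4$ and $\kappa$ remain the suprema in the Rayleigh model of [1]. Let the splitting parameter $\rho$ tend to $0$, and let the decoding threshold $\gamma_d$ grow while its product with the noise power stays fixed. Then $P_{d1},P_{e2}\in(0,1)$ are unchanged and $\varphi,\psi\to0$. Thus each of our examples is a limit of Rayleigh channels. The random-access optimum and the AoA of our schedules converge along this limit.

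*Remark 3:* As in [1], we treat $\rho$ as given. The choice $\rho=1$ has $\psi\ge1$, so taking $q_1=1$ gives $R_\infty\le x+y$. By (1) and (3), this is less than twice the AoA of any policy at a splitting ratio with $\varphi+\psi\le1$. Lemma 5(a) covers the other ratios. Hence, with an infinite battery, optimizing $\rho$ together with $q_1$ and $q_2$ restores the factor-two guarantee.

## V. Numerical Results

Table I evaluates the formulas for an infinite battery. The first two rows are the setups of [1].

**Table I.** Optimized random access and the optimum with feedback.

| Channel | $P_{d1}$ | $P_{d12}$ | $P_{e2}$ | $P_{e12}$ | $R_\infty$ | $F_\infty$ | Ratio |
|---|---|---|---|---|---|---|---|
| Setup 1 | 1 | 0.62 | 0.20 | 0.23 | 4.348 | 2.803 | 1.55 |
| Setup 2 | 1 | 0.34 | 0.60 | 0.63 | 2.048 | 1.701 | 1.20 |
| Collision | 1 | 0 | 1/4 | 0 | 9 | 3 | 3 |
| Collision | 1/28 | 0 | 1/72 | 0 | 189.8 | 54.28 | 3.50 |

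In the first setup, the minimizer in Theorem 1 is $(u,v)\approx(0.011,0.349)$. The pair $(0,23/62)$ gives $J=2.81$ and uses the joint mode in every slot, so it needs no feedback. Nearly all of the gain therefore comes from letting the receiver decline early actions.

In the second setup, the minimizer is $(29/129,100/129)$. The optimal policy has no separate charging phase. It silences the power transmitter once the age has grown.

In the last row, Theorem 3(a) gives $N_\infty\ge64$. No schedule without feedback can reach the optimum $54.28$ there.

## VI. Conclusion

We compared the random-access optimum of [1] with all causal policies. Without feedback, the largest gain is exactly $3$ for an infinite battery and exactly $4$ over all battery sizes. With feedback and an infinite battery, the supremum of the gain is $\kappa\approx3.52$, and a policy with at most three phases is optimal on every channel.

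We have not determined the largest gain with feedback over all battery sizes, which our bounds place between $4$ and $3\kappa/2$. The exact value of $N_m$ on a general channel also remains open.
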